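# Perturbing the Potential Instead of the Norm: a Smoothness Barrier for Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Zlateva showed that a convex action integral on a Banach space attains its minimum after a small change of the norm. We show that this change cannot, in general, be traded for a smooth change of the potential. Every separable Banach space containing $c_0$ has an equivalent norm, arbitrarily close to the given one, and a convex potential for which no convex perturbation with a small $C^{1,\alpha}$ force, $\alpha>0$, produces a solution. On $c_0$ the perturbation need not be convex. For the same norm, every $C^{2,\alpha}$ curve of non-zero norm-attaining functionals lies on a ray. On the other hand, in every Banach space a small time-dependent log-Lipschitz force makes the convex problem solvable with the norm unchanged.

*Keywords:* Non-existence of solutions, perturbation method, renorming, norm-attaining functionals

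*2020 Mathematics Subject Classification:* Primary 49J27; Secondary 46B03, 46B20, 46N10

## 1. Introduction

We prove two theorems about the problem

$$
V(\|\cdot\|,\Phi)\quad
\begin{cases}
\displaystyle\int_0^\infty\big(\|v(t)\|^2+\Phi(t,u(t))\big)\,dt\to\min\\[2mm]
\displaystyle u(t)=a+\int_0^t v(s)\,ds,\qquad v\in L^2([0,\infty),X),
\end{cases}
\tag{1}
$$

where $(X,\|\cdot\|)$ is a real Banach space and $a\ne0$. The minimum is taken over those $v$ for which $\Phi(t,u(t))$ is integrable.

Call $f:X\to\mathbb R\cup\{\infty\}$ a *standard potential* if it is closed and convex, $f(0)=0$, and $f\ge k\|\cdot\|$ for some $k>0$. Ivanov and Zlateva [5] proved that, for such $f$ and $a\in\operatorname{dom}f$, the problem $V(\|\cdot\|,f)$ becomes solvable after an arbitrarily small change of the norm. We ask whether one can keep the norm and perturb the potential instead.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A map is of class $C^{n,\omega}$ if its $n$-th Fréchet derivative locally has a multiple of $\omega$ as a modulus of continuity. A function $g(t,x)$ is *$\omega$-regular* on an open subset of $(0,\infty)\times X$ if, on that set, it is finite, continuous and Fréchet differentiable in $x$, and its *force* $\partial_xg$ is of class $C^{1,\omega}$. Examples are $g(x)$ with $g\in C^{2,\omega}$, and $\langle h(t),x\rangle$ with $h\in C^{1,\omega}$.

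**Theorem 1.1.** *Let $(X,\|\cdot\|)$ be a separable Banach space containing an isomorphic copy of $c_0$. Let $\omega$ be a modulus and $\varepsilon>0$. There is a strictly convex, Gâteaux smooth norm $\|\cdot\|_\omega$ on $X$ with*
$$\|\cdot\|\le\|\cdot\|_\omega\le(1+\varepsilon)\|\cdot\|$$
*and with the following properties.*

*(a) Let $f:X\to\mathbb R$ be of class $C^{2,\omega}$ on $X\setminus\{0\}$, with $f(0)=0$ and $f\ge k\|\cdot\|$ for some $k>0$. Suppose that $f$ is convex or that $X^*$ has finite cotype. Then, for every $a\neq0$, the trajectory of any solution of $V(\|\cdot\|_\omega,f)$ lies on the segment $[0,a]$.*

*(b) For every $a\ne0$ there are a continuous standard potential $f$, an open convex neighbourhood $U$ of $a$ and $\delta>0$ such that $V(\|\cdot\|_\omega,f+g)$ has no solution whenever, on $(0,\infty)\times U$, the function $g$ is $\omega$-regular, convex in $x$, and satisfies $\|\partial_xg\|\le\delta$. If $X^*$ has finite cotype, then $g$ need not be convex.*

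*(c) Let $I$ be an open interval and let $p:I\to X^*\setminus\{0\}$ be of class $C^{2,\omega}$. If $p(t)$ attains its norm on $(X,\|\cdot\|_\omega)$ for almost every $t$, then $p(I)$ lies on a ray from the origin.*

If $\omega(s)=1/\log(1/s)$ for small $s$, then a single norm handles all Hölder exponents. The cotype condition holds for $c_0$ and $C[0,1]$.

The order of smoothness in (b) cannot be lowered below one.

**Theorem 1.2.** *Let $(X,\|\cdot\|)$ be any Banach space, $f$ a standard potential, $a\in\operatorname{dom}f\setminus\{0\}$ and $\varepsilon>0$. There is $h:[0,\infty)\to X^*$ with*
$$\|h(t)\|\le\varepsilon,\qquad \|h(t)-h(s)\|\le\varepsilon|t-s|\log\frac e{|t-s|}\quad(0<|t-s|\le1),$$
*such that (1) has a solution for $\Phi(t,x)=f(x)+\langle h(t),x\rangle$.*

Thus small forces $h(t)$ of Hölder class $C^\beta$ always restore existence when $\beta<1$, and may all fail when $\beta>1$. We do not decide the cases of Lipschitz or merely $C^1$ forces, and we do not claim a time-independent version of Theorem 1.2.

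The method of [5] was carried over to non-convex integrands in [6]. Belcheva and Zlateva [1] recently proved the renorming theorem, on a finite interval, for lower semicontinuous potentials that are bounded below. These are existence results. A direct use of Ekeland's principle [4] also leaves the norm unchanged, but it adds a functional on $L^2([0,\infty),X)$, whose force is only a distribution. Theorem 1.2 gains almost two derivatives over this.

The work closest to Theorem 1.1 concerns norm-attaining functionals. For Read's norm on $c_0$ [10] they contain no two-dimensional subspace (Rmoutil [11]). Kadets, López, Martín and Werner [7] obtained such norms on a class of spaces that includes all separable spaces containing $c_0$. Martín [9] constructed a space in which no functional strictly between two linearly independent norm-attaining functionals attains its norm.

These results exclude linear configurations. The momentum of a solution of (1) moves along a curved arc, so we have to exclude arcs, as in (c). Part (c) does not contain Martín's pointwise statement. From Read we borrow the idea of adding a series of small seminorms to a norm with finitely supported derivatives. Our seminorms make the derivative of the norm oscillate whenever its argument turns.

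Theorem 1.1 is derived from the rigidity statement in Theorem 3.2. Section 5 proves Theorem 1.2 and can be read independently.

## 2. Preliminaries

### 2.1. Notation

In Sections 2–4 the space $X$ is as in Theorem 1.1. By Sobczyk's theorem [13], a copy of $c_0$ in a separable space is complemented. Hence there are a biorthogonal system $(z_j,z_j^*)$ and a constant $C_0$ such that
$$\|z_j^*\|\le1,\qquad z_j^*(x)\to0\quad(x\in X),\qquad \Big\|\sum_j\lambda_jz_j\Big\|\le C_0\max_j|\lambda_j|\quad(\lambda\in c_0).$$
In particular $\sum_j|\xi(z_j)|\le C_0\|\xi\|$ for $\xi\in X^*$. Put
$$P_nx=x-\sum_{j>n}z_j^*(x)z_j .$$
Then $P_nx\to x$, and $P_nz_j=0$ for $j>n$.

If $X^*$ has finite cotype, there are $q,C<\infty$ such that all finite families in $X^*$ satisfy
$$\Big(\sum\|\xi_j\|^q\Big)^{1/q}\le C\max_\pm\Big\|\sum\pm\xi_j\Big\|.\tag{2}$$
This is the only consequence of cotype that we use.

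A continuous seminorm is called *smooth* if it is Gâteaux differentiable wherever it is positive. Its square is then Gâteaux differentiable everywhere. The norm of a separable Banach space can be approximated by smooth norms within any factor $1+\eta$, see [3, Chapter II]. Passing to the completed quotient by the kernel, we get the same for every continuous seminorm on $X$.

### 2.2. Smooth maxima

The next lemma is the device behind Kuiper's smooth norm on $c_0$, see [3, Chapter V].

**Lemma 2.1.** *Let $(q_n)$ be a finite or infinite sequence of smooth seminorms such that $q=\sup q_n$ is finite and continuous, and let $\eta_n\in(0,1/2]$. In the infinite case assume that $\eta_n\to0$ and that $\limsup q_n(x)<q(x)$ whenever $q(x)>0$. Then there is a smooth seminorm $Q$ with*
$$q\le Q\le\sup_n\frac{q_n}{1-\eta_n}$$
*such that, wherever $Q(x)>0$, its derivative is a finite sum*
$$Q'(x)=\sum\lambda_nq_n'(x),\qquad\lambda_n\ge0,\quad\sum\lambda_n\ge1,$$
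*over indices $n$ with $q_n(x)>(1-\eta_n)q(x)$.*

**Proof.** Put $\varphi_n(s)=\eta_n^{-2}(s-1+\eta_n)_+^2$ and $\Psi=\sum\varphi_n\circ q_n$. Let $Q$ be the Minkowski functional of the closed, convex, symmetric set $\{\Psi\le1\}$. The bounds on $Q$ hold because $\varphi_n$ vanishes on $[0,1-\eta_n]$ and exceeds $1$ on $(1,\infty)$.

By homogeneity we may assume $Q(x)=1$, so that $0<q(x)\le1$. Near $x$ only finitely many terms of $\Psi$ are non-zero. Hence $\Psi$ is continuous and Gâteaux differentiable there, and $\Psi(x)=1$.

Any $\xi\in\partial Q(x)$ satisfies $\xi(y)\le0$ whenever $\Psi'(x)(y)<0$. Therefore $\xi=\Psi'(x)/\Psi'(x)(x)$. So $Q'(x)$ exists and is a non-negative combination of those $q_n'(x)$ for which $q_n(x)>1-\eta_n$. Finally, $1=Q'(x)(x)=\sum\lambda_nq_n(x)\le\sum\lambda_n$. □

### 2.3. A norm which is flat along the tails

The use of slightly decreasing weights below follows the polyhedral approximations of Deville, Fonf and Hájek [2].

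**Lemma 2.2.** *For every $\varepsilon>0$ there is a smooth norm $N$ with $\|\cdot\|\le N\le(1+\varepsilon)\|\cdot\|$ such that, for each $x\ne0$, we have $N'(x)(z_j)=0$ for all but finitely many $j$.*

**Proof.** Fix $\nu\in(0,1/2)$ with $\nu C_0<1$. For $\xi\in B_{X^*}$ put
$$\sigma_n(\xi)=\sum_{j\le n}|\xi(z_j)|,\qquad\tau_n(\xi)=\sum_{j>n}|\xi(z_j)|,\qquad\sigma_\infty=\sigma_n+\tau_n.$$
Define the seminorms
$$s_n(x)=\sup\big\{(1+\nu2^{-n}-\nu\sigma_n(\xi))\,|\xi(P_nx)|:\ \xi\in B_{X^*},\ \tau_n(\xi)\le\nu\big\},$$
$$s_\infty(x)=\sup\big\{(1-\nu\sigma_\infty(\xi))\,|\xi(x)|:\ \xi\in B_{X^*}\big\}.$$
Note that
$$|\xi(P_nx)-\xi(x)|\le\tau_n(\xi)\sup_{j>n}|z_j^*(x)|.\tag{3}$$
Thus $s_n\le(1+\nu)^2\|\cdot\|$. Also $s_\infty\ge(1-\nu C_0)\|\cdot\|$.

Fix $x\ne0$. On the weak\* compact ball $B_{X^*}$, the continuous functions $(1-\nu\sigma_n(\xi))|\xi(x)|$ decrease to $(1-\nu\sigma_\infty(\xi))|\xi(x)|$. Hence their maxima decrease to $s_\infty(x)$, and this value is attained at some $\xi_0$. Together with (3), this gives $\limsup s_n(x)\le s_\infty(x)$.

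For large $n$ we may use $\xi_0$ in the definition of $s_n(x)$. By (3),
$$s_n(x)\ge s_\infty(x)+\nu\big(2^{-n}+\tau_n(\xi_0)\big)|\xi_0(x)|-o(1)\,\tau_n(\xi_0)>s_\infty(x).$$
Therefore $\limsup s_n(x)\le s_\infty(x)<\sup s_n(x)$.

Put $\eta_n=\nu2^{-n}$, choose smooth seminorms $q_n$ with $s_n\le q_n\le(1+\eta_n)s_n$, and let $Q$ be given by Lemma 2.1. For $j>n$ we have $q_n(z_j)=0$, so every derivative of $q_n$ vanishes at $z_j$. If $\nu$ is small enough, then $N=Q/(1-\nu C_0)$ is as required. □

## 3. A rigid norm

Let $\mathcal F\subset\frac12B_{X^*}$ be a countable set that separates the points of $X$ and each member of which vanishes on all but finitely many $z_j$. One may take multiples of the functionals $x_i^*\circ P_n$, where $(x_i^*)$ separates points. Let $(A_n)$ list the real-linear maps
$$\varphi+i\psi:X\to\mathbb C,\qquad\varphi,\psi\in\mathcal F,$$
each of them infinitely often.

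Start from a small $r_1\in(0,1/2)$. Given $r_n$, choose $d_n\in(0,1]$, then $\alpha_n=\pi/M_n\le1/10$ with $M_n\in\mathbb N$, and then $r_{n+1}$, so that
$$\omega(d_n)\le r_n^2,\qquad\alpha_n\le r_n^{\,n}d_n,\qquad r_{n+1}=2^{-n}r_n\alpha_n^2.\tag{4}$$
Choose successive blocks $B_1<B_2<\dots$ of positive integers such that $B_n$ has $M_n$ elements and
$$A_lz_j=0\qquad(l\le n,\ j\in B_n).\tag{5}$$
Label the angles $0,\alpha_n,\dots,(M_n-1)\alpha_n$ as $\theta_j$, $j\in B_n$, and put
$$\ell_j(x)=\operatorname{Re}\big(e^{-i\theta_j}A_nx\big)+\alpha_n^2z_j^*(x).$$

Let $Q_n$ be given by Lemma 2.1 for the seminorms $|\ell_j|$, $j\in B_n$, with all $\eta$'s equal to $\alpha_n^2$. Then $Q_n\le2\|\cdot\|$. Take $N$ from Lemma 2.2 with $\varepsilon/2$, and define
$$\|x\|_\omega^2=N(x)^2+\sum_{n=1}^\infty r_n\big(Q_n(x)^2+|A_nx|^2\big).\tag{6}$$

For $r_1$ small enough, $\|\cdot\|\le\|\cdot\|_\omega\le(1+\varepsilon)\|\cdot\|$. The series of derivatives converges uniformly on bounded sets, so the norm is Gâteaux smooth. It is strictly convex because the quadratic form $\sum r_n|A_nx|^2$ is positive definite.

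Write $\|\cdot\|_*$ for the dual norm and $J$ for the derivative of $\frac12\|\cdot\|_\omega^2$. The map $J$ is injective, homogeneous and norm-to-weak\* continuous. It satisfies $\|Jx\|_*=\|x\|_\omega$, and its range is the set of norm-attaining functionals. Since all terms of (6) are convex,
$$r_n|A_n(x-y)|^2\le\langle Jx-Jy,x-y\rangle.\tag{7}$$

For a map $A$ from our list and $m\in\mathbb N$, let $X_m(A)$ be the Borel set of those $x$ for which
$$\|x\|\le m,\qquad|Ax|\ge\frac1m,\qquad |z_j^*(x)|\le|Ax|\ \text{ and }\ N'(x)(z_j)=0\ \text{ for all }j>m.$$
These sets cover $\{x:Ax\ne0\}$. Distances between angles will be measured in $\mathbb R/\pi\mathbb Z$.

The next lemma says that the values of $Jx$ on the block $B_n$ locate the angle $\arg Ax$.

**Lemma 3.1.** *Fix $A$ and $m$, and put $b_n=r_n\alpha_n^2/(80m)$. For all sufficiently large $n$ with $A_n=A$, every $x\in X_m(A)$ has the following properties.*

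*(i) If $j\in B_n$ and $|Jx(z_j)|>b_n$, then $\operatorname{dist}(\theta_j,\arg Ax)<4\alpha_n$.*

*(ii) There is $j\in B_n$ with $|Jx(z_j)|\ge4b_n$.*

**Proof.** Assume $\min B_n>m$ and let $j\in B_n$. By (5) and biorthogonality, the terms of (6) with index less than $n$ contribute nothing to $Jx(z_j)$. Neither do $N^2$ and $|A_n\cdot|^2$. The terms with index greater than $n$ contribute at most
$$5mC_0\sum_{l>n}r_l\le10mC_02^{-n}r_n\alpha_n^2,$$
which is at most $b_n$ for large $n$.

By Lemma 2.1, $Q_n'(x)=\sum_{i\in B_n}\pm\lambda_i\ell_i$ with $\lambda_i\ge0$ and $\sum\lambda_i\ge1$. Hence $|Q_n'(x)(z_j)|=\lambda_j\alpha_n^2$, and
$$\big|\,|Jx(z_j)|-r_n\alpha_n^2Q_n(x)\lambda_j\,\big|\le b_n.\tag{8}$$

Put $\rho=|Ax|$ and $\delta_j=\operatorname{dist}(\theta_j,\arg Ax)\in[0,\pi/2]$. Then $\big||\ell_j(x)|-\rho\cos\delta_j\big|\le\rho\alpha_n^2$. Some $\delta_j$ is at most $\alpha_n/2$, so
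$$Q_n(x)\ge\max_j|\ell_j(x)|\ge\rho(1-2\alpha_n^2)\ge\frac1{2m}.$$
If $\lambda_j>0$, then $|\ell_j(x)|>\rho(1-3\alpha_n^2)$ by Lemma 2.1. Thus $\delta_j^2/4\le1-\cos\delta_j<4\alpha_n^2$, that is, $\delta_j<4\alpha_n$. With (8) this proves (i).

At most eight indices satisfy $\delta_j<4\alpha_n$, so some $\lambda_j$ is at least $1/8$. For this index $r_n\alpha_n^2Q_n(x)\lambda_j\ge5b_n$, and (8) gives (ii). □

**Theorem 3.2.** *Let $I$ be an open interval and let $p:I\to X^*\setminus\{0\}$ have a locally Lipschitz derivative. Let $v:I\to X$ be measurable with $p=Jv$ almost everywhere. Suppose that on each compact interval $I_0\subset I$ there are constants $q,C\in[1,\infty)$ and functions $\kappa_j\ge0$ such that*
$$\Big|\frac{d^2}{dt^2}\,p(t)(z_j)\Big|\le\kappa_j(t)\ \text{ a.e.},\qquad\sum_j\kappa_j(t)^q\le C,\qquad|\kappa_j(t)-\kappa_j(s)|\le C\omega(|t-s|).\tag{9}$$
*Put $c(t)=\|p(t)\|_*$. Then there is $x$ with $\|x\|_\omega=1$ such that $v(t)=c(t)x$ almost everywhere and $p(t)=c(t)Jx$ everywhere on $I$.*

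**Proof.** Since $\|v\|_\omega=c$ almost everywhere, $v$ is locally essentially bounded. Fix a map $A$ from our list.

*Step 1: $Av$ agrees almost everywhere with a locally absolutely continuous function $\zeta$.*

Let $A=A_n$, and let $\chi\ge0$ be smooth with compact support in $I$. For small $s$, the function $E_s(t)=\chi(t)(p(t+s)-p(t))$ has Lipschitz constant $O(|s|)$. By (7),
$$
\begin{aligned}
r_n\int\chi(t)\,|Av(t+s)-Av(t)|^2dt&\le\int\langle E_s(t),v(t+s)-v(t)\rangle\,dt\\
&=\int\langle E_s(t-s)-E_s(t),v(t)\rangle\,dt=O(s^2).
\end{aligned}
$$
Hence $Av\in W^{1,2}_{\rm loc}(I)$.

*Step 2: the argument of $\zeta$ is constant on every compact interval $I_0$ on which $\zeta\ne0$.*

Let $\theta$ be an absolutely continuous argument of $\zeta$ on $I_0$. We show that $\theta'=0$ almost everywhere. In this step $n$ runs over the indices with $A_n=A$. Put
$$D_n=\Big\{j\in B_n:\ \sup_{I_0}\kappa_j>(C+1)r_n^2\Big\}.$$
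Take a $d_n$-net in $I_0$ with $O(1/d_n)$ points. By (4) and (9), for each $j\in D_n$ the function $\kappa_j$ exceeds $r_n^2$ at some point of the net. At any one point, at most $Cr_n^{-2q}$ of the functions $\kappa_j$ do so. Hence $D_n$ has $O(r_n^{-2q}/d_n)$ elements.

Let $W_n\subset\mathbb R/\pi\mathbb Z$ be the $4\alpha_n$-neighbourhood of $\{\theta_j:j\in D_n\}$. By (4) its measure is $O(r_n^{\,n-2q})$, which tends to $0$. So $W=\liminf W_n$ is a null set. The derivative of an absolutely continuous function vanishes almost everywhere on the preimage of a null set [12]. Therefore $\theta'(t)=0$ for almost all $t$ with $\theta(t)\in W$.

The sets
$$T_m=\{t\in\operatorname{int}I_0:\ p(t)=Jv(t),\ \zeta(t)=Av(t),\ v(t)\in X_m(A)\}$$
cover almost all of $I_0$. It remains to consider a density point $t\in T_m$ of $T_m$ at which $\theta$ is differentiable and $\theta(t)\notin W$.

There are arbitrarily large $n$ with $\theta(t)\notin W_n$. For such $n$, Lemma 3.1 gives $j\in B_n$ and a sign such that $y(s)=\pm p(s)(z_j)$ satisfies $y(t)\ge4b_n$. It also gives $\operatorname{dist}(\theta_j,\theta(t))<4\alpha_n$. Thus $j\notin D_n$, and $|y''|\le(C+1)r_n^2$ almost everywhere on $I_0$.

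Put $L_n=\alpha_nr_n^{-1/4}$, which tends to $0$ by (4). Since $t$ is a density point, for large $n$ there is $s_n\in T_m$ with
$$L_n/2\le|s_n-t|\le L_n,\qquad y'(t)(s_n-t)\ge0.$$
We have $r_n^2L_n^2=r_n^{3/2}\alpha_n^2=o(b_n)$. So, for large $n$, Taylor's formula gives
$$y(s_n)\ge4b_n-\tfrac12(C+1)r_n^2L_n^2>b_n.$$
By Lemma 3.1(i), $\operatorname{dist}(\theta_j,\theta(s_n))<4\alpha_n$. Since $\theta$ is continuous, it follows that $|\theta(s_n)-\theta(t)|<8\alpha_n$ for large $n$. Consequently
$$\frac{|\theta(s_n)-\theta(t)|}{|s_n-t|}\le16\,r_n^{1/4}\to0,$$
and $\theta'(t)=0$.

*Step 3: conclusion.*

For $\varphi\in\mathcal F$ let $\zeta_\varphi$ be the continuous representative of $\varphi\circ v$. Choose $t_0$ with $p(t_0)=Jv(t_0)$ and $\zeta_\varphi(t_0)=\varphi(v(t_0))$ for all $\varphi\in\mathcal F$. Put $x=v(t_0)/c(t_0)$ and fix $\varphi\in\mathcal F$ with $\varphi(x)\ne0$. Let $I'$ be the component of $\{\zeta_\varphi\ne0\}$ that contains $t_0$.

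By Step 2, $\zeta_\psi/\zeta_\varphi=\psi(x)/\varphi(x)$ on $I'$ for every $\psi\in\mathcal F$. As $\mathcal F$ separates points, $v=(\zeta_\varphi/\varphi(x))\,x$ almost everywhere on $I'$. The coefficient is continuous and positive, so it equals $c$ on $I'$. Since $c$ is continuous and positive on all of $I$, the interval $I'$ has no endpoint in $I$. Thus $I'=I$. The formula for $p$ follows by continuity. □

## 4. Non-existence of solutions to (1)

**Lemma 4.1.** *Let $v$ solve $V(\|\cdot\|_\omega,\Phi)$, with trajectory $u$, and let $I\subset(0,\infty)$ be an open interval. Suppose that $\Phi$ is $\omega$-regular on a neighbourhood of $\{(t,u(t)):t\in I\}$. Suppose also that $\Phi$ is locally convex in $x$ there, or that $X^*$ has finite cotype. Put $G=\partial_x\Phi$. Then $Jv$ agrees almost everywhere on $I$ with a curve $p$ such that*
$$2p'(t)=G(t,u(t)).$$
*On each open subinterval where $p\ne0$, there is $x$ with $\|x\|_\omega=1$ such that $v(t)=\|p(t)\|_*\,x$ almost everywhere and $G(t,u(t))\in\mathbb RJx$ everywhere.*

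**Proof.** Let $\chi$ be smooth with compact support in $I$, and let $y\in X$. Varying $u$ in the direction $\chi y$ gives
$$\int\big(2\chi'(t)\,Jv(t)(y)+\chi(t)\,G(t,u(t))(y)\big)\,dt=0.$$
The du Bois-Reymond lemma, applied for $y$ in a countable dense set, yields $p$. In particular $v$ is locally essentially bounded. Hence $u$ is locally Lipschitz, and so is $p'$.

We verify (9) on a compact interval on which $\|v\|\le L$ almost everywhere. The operator $H(t)=\partial_xG(t,u(t)):X\to X^*$ is a second derivative, hence symmetric. Almost everywhere,
$$2\frac{d^2}{dt^2}p(t)(z_j)=\partial_tG(t,u(t))(z_j)+\langle H(t)z_j,v(t)\rangle.$$
Put
$$\kappa_j(t)=|\partial_tG(t,u(t))(z_j)|+L\|H(t)z_j\|.$$
The first condition in (9) is clear. The third holds because $G\in C^{1,\omega}$ and $u$ is Lipschitz on the interval.

For the second condition, note that $\sum_j|\partial_tG(z_j)|\le C_0\|\partial_tG\|$. If $X^*$ has finite cotype, then (2) bounds $(\sum\|Hz_j\|^q)^{1/q}$ by a multiple of $\|H\|$. In the convex case $H$ is positive semidefinite, so $\|Hz\|^2\le\|H\|\langle Hz,z\rangle$. Averaging over signs gives
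$$\sum_{j\le n}\|Hz_j\|^2\le\|H\|\operatorname*{Ave}_\pm\Big\langle H\sum_{j\le n}\pm z_j,\sum_{j\le n}\pm z_j\Big\rangle\le C_0^2\|H\|^2.$$
Thus Theorem 3.2 applies on each subinterval where $p\neq0$. There $p$ takes its values in $\mathbb RJx$, and hence so does $p'$. □

**Proof of Theorem 1.1.** We use the norm (6).

(a) Let $v$ be a solution, and let $T\in(0,\infty]$ be the first time at which $u$ vanishes. By minimality, $u=0$ after $T$. Apply Lemma 4.1 on $(0,T)$ and put $c=\|p\|_*$.

If $p(t)=Jv(t)$, then $c(s)^2\ge2\langle p(s),v(t)\rangle-\|v(t)\|_\omega^2$ for all $s$, with equality at $s=t$. Since $c^2$ is locally Lipschitz, almost everywhere
$$(c^2)'=2\langle p',v\rangle=(f\circ u)'.$$
So $c^2-f\circ u$ is constant on $(0,T)$. Comparison with the curves $u(\lambda t)$, $\lambda>0$, shows that $\int_0^Tc^2=\int_0^Tf\circ u$. Hence the constant is zero, and $c^2=f\circ u>0$ on $(0,T)$.

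By Lemma 4.1, $u(t)=a+\big(\int_0^tc\big)x$ on $(0,T)$ for a fixed $x$. Moreover $u(t)\to0$ along some sequence $t\to T$; when $T=\infty$ this follows from $\int f\circ u<\infty$. Hence $u$ runs along $[0,a]$. For later use we note that letting $t\to0$ in Lemma 4.1 gives
$$f'(a)\in\mathbb R\,Ja.\tag{10}$$

(b) Put $e=a/\|a\|_\omega$, $\rho=\|a\|_\omega/4$ and $\ell=Je$. Choose $\psi\in X^*$ with $\psi(e)=0$ and $\|\psi\|_*=1/4$. Choose $y\in X$ with $\ell(y)=0$ and $\psi(y)=1$. Let $\mu=\ell+\psi$, and set
$$f(x)=\max\big\{\tfrac12\|x\|_\omega,\ \ell(x)+\mu(x)^2\big\},\qquad U=\{x:\|x-a\|_\omega<\rho\}.$$
Then $f$ is a continuous standard potential. On $U$ we have $\ell>3\rho>\frac12\|\cdot\|_\omega$ and $0<\mu<6\rho$. So $f=\ell+\mu^2$ on $U$, and
$$f'(x)=(1+2\mu(x))(\ell+\beta(x)\psi),\qquad\beta=\frac{2\mu}{1+2\mu}\in(0,1).$$

Let $\delta\le1/8$, let $g$ be as in the statement, and suppose that $v$ is a solution. Note that $\|\partial_xg\|_*\le\delta$. Let $T$ be the first exit time of $u$ from $U$, and apply Lemma 4.1 on $(0,T)$.

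We have $2p'(t)(e)\ge1-\delta$. So $p$ vanishes at most once. Also $T<\infty$, since otherwise $\|v(t)\|_\omega\ge p(t)(e)\to\infty$, contrary to $v\in L^2$. Thus $u$ reaches the boundary of $U$ along at most two straight pieces.

One of the pieces has length at least $\rho/2$. Inside it there are points $x_i=u(t_i)$, $i=1,2$, with
$$x_2-x_1=\lambda x,\qquad\lambda\ge\rho/3,\qquad\|x\|_\omega=1,\qquad G(t_i,x_i)\in\mathbb RJx.$$
Dividing $G(t_i,x_i)$ by $1+2\mu(x_i)$, we obtain $\xi_i\in\mathbb RJx$ with
$$\|\xi_i-\ell-\beta(x_i)\psi\|_*\le\delta.$$
Now $|\xi_1(x)|=\|\xi_1\|_*\ge\xi_1(e)\ge1-\delta$ and $\|\mu-\xi_1\|_*\le\frac14+\delta$. Hence $|\mu(x)|\ge1/2$, so $|\mu(x_2)-\mu(x_1)|\ge\rho/6$ and
$$|\beta(x_2)-\beta(x_1)|\ge\frac{\rho}{3(1+12\rho)^2}.$$
On the other hand, $\xi_1$ and $\xi_2$ are proportional, so
$$0=\xi_1(e)\xi_2(y)-\xi_2(e)\xi_1(y)=\beta(x_2)-\beta(x_1)+O(\delta),$$
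where the implied constant depends only on $y$. This is a contradiction once $\delta$ is small enough in terms of $\rho$ and $y$.

(c) The set $\{(t,x):Jx=p(t)\}$ is closed in $I\times X$. It is the graph of a function $v$ defined almost everywhere. Continuous injective images of Borel subsets of Polish spaces are Borel [8, Theorem 15.1], so $v$ is measurable. Now apply Theorem 3.2 with $q=1$ and $\kappa_j(t)=|p''(t)(z_j)|$. □

On $c_0$, a single potential is bad for all initial points, and the perturbation need not have a small derivative.

**Corollary 4.2.** *Let $X=c_0$, and construct $\|\cdot\|_\omega$ with $z_j$ proportional to the unit vectors. Let $f$ be an equivalent norm which, away from $0$, is $C^\infty$ and locally depends on finitely many coordinates, such as Kuiper's norm. Then for every $a\ne0$ there is $\delta>0$ such that $V(\|\cdot\|_\omega,\tilde f)$ has no solution for any $\tilde f$, convex or not, which is of class $C^{2,\omega}$ away from $0$ and satisfies $|\tilde f-f|\le\delta f$.*

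**Proof.** The functional $f'(a)$ is non-zero and finitely supported, while $Ja$ has infinite support by Lemma 3.1(ii). By (10), $V(\|\cdot\|_\omega,f)$ has no solution.

Let $m_0$ be its infimum, and let $m_1$ be the infimum over trajectories in $\mathbb Ra$. The latter is attained, because $L^2([0,\infty),\mathbb Ra)$ is reflexive and the functional is closed, convex and coercive. Hence $m_0<m_1$. If $\delta<1$ and the problem for $\tilde f$ has a solution, then Theorem 1.1(a) gives $(1-\delta)m_1\le(1+\delta)m_0$. This fails for small $\delta$. □

## 5. Existence of solutions under a log-Lipschitz force

Now $X$ is arbitrary, and $f$ and $a$ are as in Theorem 1.2. We apply Ekeland's principle in a very weak norm, after adding a small multiple of that norm to the functional. The added term forces the resulting curve to be differentiable, although $X$ may fail the Radon–Nikodým property.

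### 5.1. The action on continuous curves

Let $\mathcal C$ be the space of bounded continuous curves $u:[0,\infty)\to X$. Put
$$K(u)=\sup_{0<t_0<\dots<t_n}\sum_i\frac{\|u(t_{i+1})-u(t_i)\|^2}{t_{i+1}-t_i}.$$
If $u$ is a primitive on $(0,\infty)$ of a locally Bochner integrable $v$, then $K(u)=\int_0^\infty\|v\|^2$. One inequality is Cauchy–Schwarz. The other follows from Lebesgue's differentiation theorem and Fatou's lemma.

Let $F(u)=K(u)+\int_0^\infty f(u(t))\,dt$ if $u(0)=a$, and $F(u)=\infty$ otherwise. This function is convex, finite at $(1-t)_+a$, and lower semicontinuous along pointwise convergent sequences. If $F(u)\le M$, then
$$\|u(t)-u(s)\|^2\le M|t-s|,\qquad k\int_0^\infty\|u\|\le M.\tag{11}$$
The curves satisfying (11) are uniformly bounded.

Let $\gamma_r(s)=(4\pi r)^{-1/2}e^{-s^2/4r}$ and
$$S_ru(t)=\int_{\mathbb R}\gamma_r(s)\,u(e^st)\,ds.$$
The dilation $u(t)\mapsto u(e^st)$ preserves $u(0)$. It multiplies the two terms of $F$ by $e^s$ and $e^{-s}$, respectively. Since $\int\gamma_r(s)e^{\pm s}ds=e^r$, Jensen's inequality gives
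$$F(S_ru)\le e^rF(u).\tag{12}$$

### 5.2. A weak norm

We use the variable $\sigma=\log t$ and write $D=d/d\sigma$. In this variable $S_r$ is the heat semigroup, so $\partial_rS_r=D^2S_r$. We regard $\mathcal C$ as a subspace of
$$Y=L^1(\mathbb R,e^{-2|\sigma|}d\sigma;X).$$
Below, $C$ denotes absolute constants. For $0<r\le2$ and $0\le j\le4$,
$$\int|\gamma_r^{(j)}(s)|e^{2|s|}ds\le Cr^{-j/2},\qquad\text{and hence}\qquad\|D^jS_rw\|_Y\le Cr^{-j/2}\|w\|_Y.\tag{13}$$
Define
$$R(w)=\|S_1w\|_Y+\int_0^1\sqrt r\,\|D^2S_rw\|_Y\,dr.$$
This is a weighted form of the classical heat kernel norm of the Besov space $B^{-1}_{1,1}$, see [14]. By (13) and the heat equation,
$$R(w)\le C\|w\|_Y,\qquad\|S_rw\|_Y\le r^{-1/2}R(w)\quad(0<r\le1).\tag{14}$$
In particular, $R$ is a continuous norm on $Y$.

**Lemma 5.1.** *Every set $\{u\in\mathcal C:F(u)\le M\}$ is complete in the norm $R$.*

**Proof.** By (11), $\|S_ru-u\|_Y\to0$ as $r\to0$, uniformly on this set. By (14), an $R$-Cauchy sequence in the set is therefore Cauchy in $Y$. Being equicontinuous, it converges pointwise. The limit is bounded and continuous, and satisfies $F\le M$. By dominated convergence the sequence converges in $Y$, and hence in $R$. □

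**Lemma 5.2.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. If $u\in\mathcal C$ and*
$$R(u)-R(S_\tau u)\le\delta_0R(S_\tau u-u)+O(\tau)\qquad(\tau\to0),\tag{15}$$
*then $u$ is a primitive on $(0,\infty)$ of a locally Bochner integrable function.*

**Proof.** Put $m(r)=\|D^2S_ru\|_Y$. For $0<\tau\le1$ let
$$\Theta(\tau)=\int_0^1\min(r,\tau)\,r^{-1/2}m(r)\,dr,$$
which is finite by (13). We have $\|S_{1+\tau}u-S_1u\|_Y=O(\tau)$, and $m$ is bounded on $[1,2]$. The semigroup property therefore gives
$$R(u)-R(S_\tau u)=\int_0^1\Big(\sqrt r-\sqrt{(r-\tau)_+}\Big)m(r)\,dr+O(\tau)\ge\tfrac12\Theta(\tau)-O(\tau).$$

By (13), for $r\le1$ the operator $(S_\tau-\mathrm{Id})S_{r/2}$ on $Y$ has norm at most $C_1\min(1,\tau/r)$, where $C_1\ge1$ is absolute. Applying it to $D^2S_{r/2}u$, we get
$$R(S_\tau u-u)\le O(\tau)+C_1\int_0^1\min(r,\tau)\,r^{-1/2}m(r/2)\,dr\le O(\tau)+3C_1\Theta(\tau).$$
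Take $\delta_0=1/(12C_1)$. Then (15) gives $\Theta(\tau)=O(\tau)$. Dividing by $\tau$ and using monotone convergence, we obtain
$$\int_0^1r^{-1/2}m(r)\,dr<\infty.$$

Finally,
$$\|\partial_rDS_ru\|_Y=\|DS_{r/2}D^2S_{r/2}u\|_Y\le Cr^{-1/2}m(r/2).$$
So $DS_ru$ converges in $Y$ to some $w$ as $r\to0$, while $S_ru\to u$ pointwise. Thus $u$ is a primitive of $w(\log t)/t$. □

**Lemma 5.3.** *Let $\Lambda$ be a linear functional on $Y$ with $|\Lambda|\le R$. There is $h:[0,\infty)\to X^*$ such that $\Lambda(u)=\int_0^\infty\langle h(t),u(t)\rangle\,dt$ for all $u\in\mathcal C$, and*
$$\|h(t)\|\le C\min(t,t^{-3}),\qquad\|h(t)-h(s)\|\le C|t-s|\log\frac e{|t-s|}\quad(0<|t-s|\le1).$$

**Proof.** For $0<r\le1$ define $H_r(\sigma)\in X^*$ by
$$H_r(\sigma)(x)=\Lambda\big(\gamma_r(\cdot-\sigma)x\big).$$
Since $\Lambda$ is continuous on $Y$, the function $H_r(\sigma)$ is norm smooth in $(r,\sigma)$, and $\partial_rH_r=D^2H_r$. The identity $S_s\gamma_r=\gamma_{r+s}$ and (13) give, for $j=0,1,2$,
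$$\|D^jH_r(\sigma)\|\le Ce^{-2|\sigma|}\Big(1+\int_0^1\sqrt s\,(r+s)^{-1-j/2}ds\Big).$$
The bracket is at most $C$, $C\log(e/r)$ and $Cr^{-1/2}$, respectively. So $h_r(t)=H_r(\log t)/t$, with $h_r(0)=0$, satisfies
$$\|h_r(t)\|\le C\min(t,t^{-3}),\qquad\|h_r'(t)\|\le C\log(e/r),\qquad\|\partial_rh_r(t)\|\le Cr^{-1/2}.$$
Hence $h_r$ converges uniformly to some $h$, with $\|h-h_r\|\le C\sqrt r$. The choice $r=|t-s|^2$ gives the stated modulus of continuity.

For $u\in\mathcal C$ we have $S_ru=\int\gamma_r(\cdot-\sigma)\,u(e^\sigma)\,d\sigma$ as a Bochner integral in $Y$. Thus $\Lambda(S_ru)=\int_0^\infty\langle h_r,u\rangle\,dt$. Let $r\to0$ and use dominated convergence. □

### 5.3. Proof of Theorem 1.2

Fix $\eta>0$. For large $M$, the set $\{F+\eta R\le M\}$ is non-empty. By Lemma 5.1 it is $R$-complete, and $F$ is $R$-lower semicontinuous. Ekeland's principle [4] gives a point $u$ of this set such that
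$$F(u)+\eta R(u)\le F(w)+\eta R(w)+\eta\delta_0R(w-u)\tag{16}$$
for all $w$ in the set. For the other $w\in\mathcal C$ the inequality is trivial.

Taking $w=S_\tau u$ and using (12), we obtain (15). By Lemma 5.2, $u$ is a primitive of some $v$, and $\int\|v\|^2=K(u)<\infty$. So $v\in L^2([0,\infty),X)$ and $u(t)=a+\int_0^tv$.

Extend $F$ by $\infty$ to $Y$. By (16), $u$ minimises the convex function $F+2\eta R(\cdot-u)$, whose second term is continuous on $Y$. The sum rule for subdifferentials gives a linear functional $\Lambda$ with $|\Lambda|\le2\eta R$ such that $u$ minimises $F+\Lambda$. By Lemma 5.3, $\Lambda$ is represented on $\mathcal C$ by a function $h$. For $\eta$ small enough, $h$ satisfies the estimates of the theorem and also $\|h\|\le k/2$.

For $\Phi(t,x)=f(x)+\langle h(t),x\rangle$ we then have $f/2\le\Phi\le3f/2$. So $v$ is a competitor in (1). The trajectory $w$ of any competitor satisfies (11) for some $M$, and hence belongs to $\mathcal C$. Its value in (1) is $F(w)+\Lambda(w)\ge F(u)+\Lambda(u)$. Therefore $v$ is a solution. □
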